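# A SHORT CONVERGENCE PROOF FOR DEM'YANOV'S CONSTRAINED MINIMAX METHOD

Claude

*Autonomous unpublished manuscript*

UDC 519.8

**Abstract.** Dem'yanov's 1970 descent method minimizes the maximum of finitely many continuously differentiable functions on a compact set defined by smooth convex inequalities that satisfy Slater's condition. We give a short, self-contained proof that every limit point of the method is stationary. The proof covers both of his rules for correcting the direction and requires no estimate of a step length.

**1°.** Let $f_1,\dots,f_N,h_1,\dots,h_{N_1}$ be continuously differentiable on an open set $S\subset E_n$. We consider the minimization of

$$\varphi(X)=\max_i f_i(X)\qquad\text{on}\qquad \Omega=\{X\in S\mid h_j(X)\le 0,\ j=1,\dots,N_1\}.$$

The set $\Omega$ is assumed compact and convex, and the $h_j$ convex on it. We also assume Slater's condition: some point is *strictly feasible*, meaning that all the $h_j$ are negative there. The $f_i$ need not be convex.

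For $X\in\Omega$ and $\varepsilon,\mu\ge0$ write

$$R_\varepsilon(X)=\{i\mid f_i(X)\ge\varphi(X)-\varepsilon\},\qquad Q_\mu(X)=\{j\mid h_j(X)\ge-\mu\|\nabla h_j(X)\|\}.$$

A point $Y\in\Omega$ is *stationary* if no $W\in\Omega$ satisfies

$$(\nabla f_i(Y),W-Y)<0\quad\text{for all } i\in R_0(Y).\tag{1}$$

This is condition (2) of $(^1)$. If such a $W$ exists, it can be taken strictly feasible, by moving it slightly toward a strictly feasible point.

Theorem 2 of $(^1)$, stated there without proof, asserts that the method recalled in 3° has only stationary limit points. Methods of this kind go back to Zoutendijk $(^2)$ and are studied in $(^{3-5})$. The customary argument works in a neighbourhood of a nonstationary point. It bounds the tolerances from below, finds a step that is feasible throughout the neighbourhood, and deduces a uniform decrease of the objective. See $(^5)$, or Lemma 7 of $(^6)$ for a recent instance concerning another algorithm. (The account of $(^{2-5})$ is from memory.)

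Here these uniform estimates are replaced by two observations. The tolerances tend to zero, since otherwise a limiting ray would improve on the line search. Once they are small, the single vector $W-X_k$ shows that a tolerance was wrongly rejected if (1) holds at a limit point. No remainder estimates, limits of multipliers or continuity properties of the cones are needed, and no result of $(^1)$ is used.

The individual devices are classical. Limiting rays appear in $(^{7,8})$, and the use of the last rejected trial is familiar from the analysis of Armijo's rule $(^9)$. Lemma 2 is a form of minimum-norm duality $(^{10})$, whose case $\xi=0$ underlies $(^1)$. What this note contributes is their arrangement, and the reduction of both correction rules to the same linear inequalities.

**2°.** Put $n_j(X)=\nabla h_j(X)/\|\nabla h_j(X)\|$ whenever the gradient is nonzero.

**Lemma 1.** *For each strictly feasible $W$ there is $\delta>0$ such that, whenever $X\in\Omega$, $\mu\ge0$ and $j\in Q_\mu(X)$, we have $\nabla h_j(X)\ne0$ and*

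$$(n_j(X),W-X)\le\mu-\delta.$$

**Proof.** The gradients are bounded on $\Omega$, so we can choose $\delta>0$ with $h_j(W)<-\delta\|\nabla h_j(X)\|$ for all $j$ and all $X\in\Omega$. For $j\in Q_\mu(X)$, convexity gives

$$(\nabla h_j(X),W-X)\le h_j(W)-h_j(X)<(\mu-\delta)\|\nabla h_j(X)\|.$$

The strict inequality excludes a zero gradient, and we divide by its norm. ∎

Fix $X\in\Omega$ and $\varepsilon,\mu,\xi\ge0$, and define the following sets.

- $L$ is the convex hull of the $\nabla f_i(X)$, $i\in R_\varepsilon(X)$.
- $C_0$ is the convex cone generated by the $-n_j(X)$, $j\in Q_\mu(X)$.
- $C_\xi$ is the closed convex cone generated by the closed balls of radius $\xi$ centred at the unit vectors of $C_0$.

Both cones are $\{0\}$ if $Q_\mu(X)$ is empty. The closed convex set $C_\xi-L$ has a unique element of least norm. Denote its norm by $d_{\varepsilon\mu\xi}(X)$ and, if it is nonzero, its unit direction by $g_{\varepsilon\mu\xi}(X)$. The subscript $\xi=0$ will be omitted.

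Say that a vector $w\neq0$ has *margins* $(c,\xi)$ at $(X,\varepsilon,\mu)$ if

$$(\nabla f_i(X),w)\le-c\|w\|\quad(i\in R_\varepsilon(X)),\qquad (n_j(X),w)\le-\xi\|w\|\quad(j\in Q_\mu(X)).\tag{2}$$

**Lemma 2.** *Let $c>0$. A vector with margins $(c,\xi)$ exists if and only if $d_{\varepsilon\mu\xi}(X)\ge c$, and then $g_{\varepsilon\mu\xi}(X)$ is such a vector.*

**Proof.** The condition $(Z,w)\ge0$ for all $Z\in C_\xi$ says that $(U,w)\ge\xi\|w\|$ for all unit vectors $U\in C_0$. This is equivalent to the second half of (2). In one direction, take $U=-n_j(X)$. In the other, note that a unit vector $U=-\sum\lambda_jn_j(X)$ with $\lambda_j\ge0$ has $\sum\lambda_j\ge1$.

Hence (2) gives $(Z-V,w)\ge c\|w\|$ for all $Z\in C_\xi$ and $V\in L$, so the distance is at least $c$.

Conversely, suppose the distance is at least $c$, and put $g=g_{\varepsilon\mu\xi}(X)$. The least-norm property gives $(Z-V,g)\ge c$ for all $Z\in C_\xi$ and $V\in L$. Taking $Z=0$ yields the first half of (2). Replacing $Z$ by $sZ$ with $s\to+\infty$ yields $(Z,g)\ge0$, which is the second half. ∎

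**3°.** We recall the method of $(^1)$. Let $K$ be the maximum of $\|\nabla f_i(X)\|$ over all $i$ and $X\in\Omega$. Fix any $\mu_0,a>0$ and vectors $q(X)$, $X\in\Omega$, such that

$$\|q(X)\|\le1,\qquad (n_j(X),q(X))\le-a\quad(j\in Q_{\mu_0}(X)).\tag{3}$$

These exist by Lemma 1: take $\mu_0<\delta$ and $q(X)=(W-X)/\operatorname{diam}\Omega$. In $(^1)$, $q(X)$ minimizes the largest of the scalar products in (3) over the unit ball. That choice is allowed here.

Choose $\varepsilon',\rho'>0$, $0<\mu'\le\mu_0$ and $X_1\in\Omega$. At $X_k$ the process stops if $d_{00}(X_k)=0$. Otherwise let $t_k$ be the first of the numbers $t=1,\frac12,\frac14,\dots$ that passes the test

$$d_{t\varepsilon',\,t\mu'}(X_k)\ge t\rho'.\tag{4}$$

Some $t$ passes, because for small $t$ the index sets are $R_0(X_k)$ and $Q_0(X_k)$. Put

$$\varepsilon_k=t_k\varepsilon',\quad \mu_k=t_k\mu',\quad d_k=d_{\varepsilon_k\mu_k}(X_k),\quad g_k=g_{\varepsilon_k\mu_k}(X_k).$$

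The search direction $p_k$ is formed by either of two rules.

**Method 1.** $p_k=g_k+\dfrac{d_k}{2K}\,q(X_k)$.

**Method 2.** $p_k=g_{\varepsilon_k\mu_k\xi_k}(X_k)$, where $\xi_k$ is the largest $\xi$ with $d_{\varepsilon_k\mu_k\xi}(X_k)\ge d_k/2$. If $Q_{\mu_k}(X_k)$ is empty, $\xi$ plays no role and $p_k=g_k$.

Finally, $X_{k+1}$ is a minimum point of $\varphi$ on the compact set $\Omega\cap\{X_k+\alpha p_k\mid\alpha\ge0\}$. In particular, $\varphi(X_{k+1})\le\varphi(X_k)$.

Our $d_k$ is the $\bar d_k$ of $(^1)$, and we read the unbarred $d_k$ in Method 2 there as the same number. We have also taken $C_\xi$ closed. This guarantees that the distance is attained, and changes neither the distance nor the direction when it was attained already.

**Lemma 3.** *Under either rule $p_k$ is well defined, $\|p_k\|\le 3/2$, and*

$$(\nabla f_i(X_k),p_k)\le-\frac{d_k}{2}\quad(i\in R_{\varepsilon_k}(X_k)),\qquad (n_j(X_k),p_k)\le-\frac{a\,d_k}{4K}\quad(j\in Q_{\mu_k}(X_k)).\tag{5}$$

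**Proof.** By Lemma 2, $g_k$ has margins $(d_k,0)$; in particular $d_k\le K$. By (3), for $\theta\ge0$ and the indices in (5), the vector $w=g_k+\theta q(X_k)$ satisfies

$$\|w\|\le1+\theta,\qquad(\nabla f_i(X_k),w)\le-d_k+\theta K,\qquad(n_j(X_k),w)\le-\theta a.$$

The choice $\theta=d_k/(2K)$ settles Method 1.

For Method 2 we may suppose $Q_{\mu_k}(X_k)$ nonempty. By Lemma 2, $\xi_k$ is the largest $\xi$ for which some unit vector has margins $(d_k/2,\xi)$. This maximum exists by compactness of the sphere, and $p_k$ attains it. For $\theta=d_k/(3K)$ we have $\|w\|\le4/3$, so $w$ has margins $(d_k/2,\ ad_k/(4K))$. Thus $\xi_k\ge ad_k/(4K)$, which gives (5). ∎

**4°. Theorem** (Dem'yanov). *Under the assumptions of 1°, let $\{X_k\}$ be constructed as in 3°, with either rule at each step. If the process stops, its last point is stationary. Otherwise $t_k\to0$, and every limit point of $\{X_k\}$ is a stationary point of $\varphi$ on $\Omega$.*

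**Proof.** If $Y$ is not stationary, take a strictly feasible $W$ satisfying (1). By Lemma 1, $W-Y$ has margins $(c,0)$ at $(Y,0,0)$ for some $c>0$. Then $d_{00}(Y)>0$ by Lemma 2, so the process does not stop at $Y$. Now let the sequence be infinite.

*Step 1: $t_k\to0$.* If not, some value $t$ occurs infinitely often, and along a subsequence $t_k=t$, $X_k\to Y$, $p_k\to p$. By monotonicity, $\varphi\ge\varphi(Y)$ at every iterate.

If $f_i(Y)=\varphi(Y)$, then $i\in R_{t\varepsilon'}(X_k)$ for large $k$ in the subsequence. If $h_j(Y)=0$, then $\nabla h_j(Y)\ne0$ by Lemma 1, so likewise $j\in Q_{t\mu'}(X_k)$. Since $d_k\ge t\rho'$, passing to the limit in (5) gives $(\nabla f_i(Y),p)<0$ and $(\nabla h_j(Y),p)<0$ for these indices.

Thus each of the finitely many functions

$$f_i-\varphi(Y),\qquad h_j\tag{6}$$

is either negative at $Y$, or vanishes there and has a negative derivative along $p$. Fix $\alpha>0$ so small that $Y+\alpha p\in S$ and all of them are negative at this point. By continuity they are negative at $X_k+\alpha p_k$ for large $k$ in the subsequence. This point therefore lies in $\Omega$, and the line search gives

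$$\varphi(X_{k+1})\le\varphi(X_k+\alpha p_k)<\varphi(Y),$$

a contradiction.

*Step 2: stationarity.* Suppose that a subsequence of $\{X_k\}$ converges to a nonstationary $Y$, and take a strictly feasible $W$ satisfying (1). Since $t_k\to0$, for large $k$ in the subsequence we have $t_k<1$, $R_{2\varepsilon_k}(X_k)\subset R_0(Y)$ and $2\mu_k\le\delta$.

For such $k$, increased further if necessary, the vector $W-X_k$ has margins $(2t_k\rho',0)$ at $(X_k,2\varepsilon_k,2\mu_k)$. Indeed, the first half of (2) follows from (1) by continuity, and the second from Lemma 1. By Lemma 2, the value $2t_k$ passes the test (4). This contradicts the choice of $t_k$. ∎

The same argument gives the variants indicated in Remarks 1–3 of $(^1)$, with Slater's condition kept in force.

**Remark 1.** If all the $h_j$ are affine, one may take $p_k=g_k$. In Step 1, a constraint with $h_j(Y)=0$ then satisfies $h_j(X_k+\alpha g_k)\le h_j(X_k)\le0$ for all $\alpha\ge0$ and large $k$, and is simply omitted from (6).

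**Remark 2.** Suppose that $\Omega$ is also subject to equations $(A_l,X)+b_l=0$, and require strictly feasible points to satisfy them. Let $A$ be the span of the $A_l$. Replace each $C_\xi$ by the closure of $C_\xi+A$, and add the requirements $w\perp A$ to (2) and $q(X)\perp A$ to (3). All directions used above are then orthogonal to $A$, and the proofs are unchanged.

**Remark 3.** Let $\varphi(X)=\max_{y\in G}f(X,y)$, where $G$ is compact and $f,\nabla_Xf$ are continuous on $S\times G$, with $y$ in the role of $i$. Two changes are needed.

First, in (6) use the single function $\varphi-\varphi(Y)$ in place of the $f_i-\varphi(Y)$. Its derivative along $p$ is $\max_{y\in R_0(Y)}(\nabla_Xf(Y,y),p)$, by Danskin's formula $(^{11})$.

Second, by compactness, $R_\varepsilon(X)$ lies in any prescribed neighbourhood of $R_0(Y)$ when $X$ is near $Y$ and $\varepsilon$ is small. Inequalities $(\nabla_Xf(Y,y),w)<0$ on $R_0(Y)$ therefore persist, uniformly, on $R_\varepsilon(X)$. This replaces the inclusion of index sets in Step 2. Applied to $w=g_{00}(X_k)$, together with Lemma 2, it also shows that some $t$ passes (4).

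## CITED LITERATURE

1. V. F. Dem'yanov, On finding a minimax on a constrained set, Dokl. Akad. Nauk SSSR (1970).
2. G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, 1960.
3. V. F. Dem'yanov, V. N. Malozemov, Russian Math. Surveys, **26**, No. 3, 57 (1971).
4. V. F. Dem'yanov, V. N. Malozemov, *Introduction to Minimax*, Wiley, 1974.
5. E. Polak, On the convergence of optimization algorithms, Memorandum ERL-M256, Berkeley, 1968; *Computational Methods in Optimization*, Academic Press, 1971.
6. J. Larson, M. Menickelly, L. Zebiane, A feasible direction method with active-set identification for derivative-free optimization, arXiv:2610.17101 (2026).
7. D. M. Topkis, A. F. Veinott, Jr., SIAM J. Control, **5**, 268 (1967).
8. W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.
9. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999, §1.2.
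10. D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.
11. J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.
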